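\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Fq}{\mathcal{F}_{\mathrm{quad}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hstar}{h^{\star}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
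\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Query Complexity of Gradient-Free Optimization\\ in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many directional derivatives are needed to minimize a smooth convex functional on a Hilbert space, under the hypotheses for which Peixoto, Csillag, da Costa and Saporito proved an $O(N^{-1/2})$ rate in $N$ iterations. When the minimizer lies in a Sobolev ellipsoid of order $s$, we show that the minimax excess risk after $Q$ directional derivatives has exact order $Q^{-2s}$ for $s<1$, $Q^{-2}\log^2 Q$ for $s=1$, and $Q^{-(1+s)}$ for $s>1$. The last rate is polynomially faster than those of both accelerated coordinate descent and cutting planes. It is attained by a centroid method that makes soft cuts from random sketches of the gradient. For an arbitrary ellipsoid we give a formula for the complexity that is tight up to constants for quadratic risks, and up to logarithms in general. At a logarithmic cost, the method needs no knowledge of the ellipsoid.
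\end{abstract}

\section{Introduction}

Many tasks in learning and scientific computing ask for a function of least risk, that is, for an element of
\[
\argmin_{h\in\Hc}\risk(h),
\]
with $\Hc$ a separable Hilbert space of infinite dimension. The gradient of $\risk$ is often out of reach, while a directional derivative $D\risk(h;v)=\ip{\nabla\risk(h),v}$ is easy to evaluate. We call one such evaluation a \emph{query}.

Peixoto, Csillag, da Costa and Saporito \cite{PCCS} introduced Functional Gradient-Free Descent (FGFD) for this setting. It uses a pre-basis of $\Hc$ (a linearly independent sequence with dense span), whose Gram--Schmidt orthonormalization we denote by $e_1,e_2,\dots$. It also uses the tail probabilities of a random dimension, which may be any sequence of weights $1=t_1\ge t_2\ge\dots>0$ tending to zero. Place the starting point at the origin. Their main result \cite[Theorem 4]{PCCS} concerns the class $\Fc=\Fc(t,L,\rho)$ of convex risks that have an $L$-Lipschitz gradient and a minimizer $\hstar$ with\footnote{The norm used in \cite{PCCS} is within a factor $\sqrt2$ of $\norm{\cdot}_t$, by Lemma 1 of that paper.}
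\begin{equation}\label{eq:source}
\norm{\hstar}_t^2:=\sum_{i\ge1}\frac{\ip{\hstar,e_i}^2}{t_i}\le\rho^2 .
\end{equation}
It gives an expected excess risk of $O(L\rho^2/\sqrt N)$ after $N$ iterations, each of which makes at least one query.

In this paper we look for the best rate that these hypotheses allow. For a target accuracy $0<\eps\le L\rho^2$, define
\begin{equation}\label{eq:Phi}
\kappa_i=\sqrt{\frac{L\rho^2t_i}{\eps}},
\qquad
\Phi(\eps)=\sum_{i:\ \kappa_i\ge1}\min\{i,\kappa_i\}.
\end{equation}
We prove that every randomized method needs $\Omega(\Phi(\eps))$ queries to reach accuracy of order $\eps$ (Theorem~\ref{thm:lower}). Conversely, $O(\Phi(\eps))$ queries suffice whenever $\inf_i t_{2i}/t_i>0$ (Theorem~\ref{thm:upper}), and for all weights when the risk is quadratic (Theorem~\ref{thm:quad}). In the remaining cases our bounds differ by a factor $O(\log^2(e\kappa_1))$. Informally, coordinate $i$ costs $\kappa_i$ queries under acceleration and $i$ queries under cutting planes. Formula \eqref{eq:Phi} says that each coordinate can be had at the lower of the two prices, although the risk couples them all.

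\subsection{A motivating example: minimizers of Sobolev regularity}

Take $t_i=i^{-2s}$, so that \eqref{eq:source} is a Sobolev ellipsoid of order $s$. Section~\ref{sec:pde} explains how this arises for PDEs. A natural way to improve on FGFD is to keep only the $k$ coordinates with $\kappa_i\ge1$ and to run a finite-dimensional method on them. Table~\ref{tab:rates} lists the resulting rates. For $s>1$ the best of them has exponent $\max\{2,s\}$, whereas the optimal exponent is $1+s$. At $s=2$, for instance, the error drops from $Q^{-2}$ to $Q^{-3}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
& $s<1$ & $s=1$ & $s>1$\\
\midrule
FGFD \cite{PCCS} & $Q^{-1/2}$ if $s>\frac12$ & $Q^{-1/2}$ & $Q^{-1/2}$\\
Accelerated random search \cite{NSp} & $Q^{-2s/(1+s)}$ & $Q^{-1}$ & $Q^{-2s/(1+s)}$\\
Accelerated coordinate descent \cite{AQRY,NSt} & $Q^{-2s}$ & $Q^{-2}\log^2Q$ & $Q^{-2}$\\
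Cutting planes \cite{Levin,Newman,OG} & $Q^{-s}\log^sQ$ & $Q^{-1}\log Q$ & $Q^{-s}\log^sQ$\\
Lower bound implied by \cite{Dorn} & $Q^{-2s}$ & $Q^{-2}$ & $Q^{-(1+s)}$\\
\midrule
This paper, upper and lower bound & $Q^{-2s}$ & $Q^{-2}\log^2Q$ & $Q^{-(1+s)}$\\
\bottomrule
\end{tabular}
\caption{Order of the excess risk after $Q$ queries, in units of $L\rho^2$. Rows two to four apply the cited methods after truncation. For $s\le\frac12$, one iteration of FGFD has infinite expected cost.}
\label{tab:rates}
\end{table}

\subsection{Background: acceleration, cutting planes and lower bounds}

The finite-dimensional theory leaves four issues open for the class $\Fc$.

\begin{enumerate}[label=(\roman*)]
\item\label{i:acc} In the variables $\ip{h,e_i}/\sqrt{t_i}$, accelerated coordinate descent with non-uniform sampling \cite{AQRY,NSt} makes $O(\sum_{i\le k}\kappa_i)$ queries; see \cite{Yue} for related bounds in terms of an effective dimension. This sum is at least $\kappa_1$, so the rate saturates at $Q^{-2}$ however regular $\hstar$ is.

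\item\label{i:cut} Cutting planes do not saturate. Obozov and Gasnikov \cite{OG} combine them optimally with acceleration on a Euclidean ball, and faster rates are known in other geometries \cite{Bullins,Liu,Loginov}. These methods use whole gradients, which cost $k$ queries each after truncation. For $s>1$, our method spends only about $k^{s/(1+s)}$ queries per cut.

\item\label{i:low} Dorn et al.\ \cite{Dorn} prove that quadratics with a minimizer in a $d$-dimensional ball of radius $R$ require $\Omega(d\min\{d,\sqrt{LR^2/\eps}\})$ function values. Two values of a quadratic give a directional derivative, so inscribing balls in \eqref{eq:source} yields a lower bound of order $\max_{d\le k}d\min\{d,\kappa_d\}$. This captures the largest dyadic block of \eqref{eq:Phi}, but not the sum over blocks.

\item\label{i:adapt} The guarantee in \cite{PCCS} needs weights for which $\norm{\hstar}_t<\infty$. Such weights always exist \cite[Proposition 2]{PCCS}, but they depend on the unknown $\hstar$.
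\end{enumerate}

We resolve \ref{i:acc} and \ref{i:cut} by measuring the leading coordinates of the gradient exactly, sketching the others, and cutting softly enough to tolerate the sketching error. We resolve \ref{i:low} with a prior whose posterior spread adds up over blocks, and \ref{i:adapt} with weights that nearly dominate all ellipsoids of a given complexity.

Several ingredients have earlier sources. Our sketch is a variant of the preconditioned Gaussian estimator of \cite{PCCS}. Soft cuts through the centroid of a log-concave density are used in \cite{PPS}, and comparing exponential weights with a shifted Gaussian follows \cite{KN}. A line search from the current point to a center appears in \cite{BL}. The principle that a gradient yields either descent or localization underlies \cite{AO}, and is used with cuts in \cite{OG}. Wishart matrices serve as hard instances in \cite{BHSW}. Conditioning them on affine slices, together with a posterior trace identity, is the approach of \cite{Dorn}.

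\paragraph{Notation}
We write $\Bc_k=\operatorname{span}\{e_1,\dots,e_k\}$, which is the span of the first $k$ pre-basis elements, and $P_k$ for the orthogonal projection onto it. For a positive semidefinite $A$ we put $|h|_A^2=\ip{Ah,h}$. The symbol $\lesssim$ hides a universal constant, $a_+=\max\{a,0\}$, and empty sums and maxima are zero. A method with budget $Q$ chooses at most $Q$ queries $(h,v)\in\Hc^2$ and an output $\hhat\in\Hc$, each as a measurable function of a random seed and of the earlier answers. Other computation is free. For a class $\mathcal G$ of risks,
\[
\Err(Q;\mathcal G)=\inf_{\text{methods}}\ \sup_{\risk\in\mathcal G}\ \E\bigl[\risk(\hhat)-\min\risk\bigr].
\]

\section{Sketched Centroid Descent}

Throughout, $\risk$ is convex with an $L$-Lipschitz gradient. Our method keeps a point $y_n\in\Hc$, whose risk never increases, and a log-concave probability measure $\pi_n$ on $\Bc_k$, which records where a good point may lie. It uses only $e_1,\dots,e_k$, and these come from the QR factorization of the pre-basis that FGFD also computes. Each step begins with a search between $y_n$ and the mean of $\pi_n$.

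\begin{lemma}\label{lem:ls}
Given $y,z\in\Hc$ and $\eta>0$, at most $3+\log_2(1+L\norm{z-y}^2/\eta)$ queries produce a point $x$ of the segment $[y,z]$ with $\risk(x)\le\risk(y)$ and $D\risk(x;z-x)\ge-\eta$.
\end{lemma}
\begin{proof}
Let $\varphi(\tau)=\risk(y+\tau(z-y))$. Its derivative costs one query, is nondecreasing, and is $L\norm{z-y}^2$-Lipschitz. If $\varphi'(0)\ge0$, take $x=y$. Otherwise, if $\varphi'(1)\le0$, take $x=z$. In the remaining case bisect $[0,1]$, keeping $\varphi'(a)<0\le\varphi'(b)$, until $L\norm{z-y}^2(b-a)\le\eta$, and take $x=y+a(z-y)$. Then $\varphi(a)\le\varphi(0)$ and $D\risk(x;z-x)=(1-a)\varphi'(a)\ge-\eta$.
\end{proof}

Fix integers $1\le m\le k$ and positive numbers $w_1,\dots,w_k$, with $w_i\ge1$ for $i\le m$ and $w_i\le1$ for $i>m$. On $\Bc_k$ define $W=\diag(w_i)$ and $\overline W=\diag(\min\{1,w_i\})$. The first $m$ coordinates of the gradient are queried one by one. The others are probed along random directions
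\begin{equation}\label{eq:v}
v=\sum_{m<i\le k}\sqrt{w_i}\,\zeta_i\,e_i,\qquad \zeta_i\ \text{independent }\Nc(0,1).
\end{equation}
Algorithm~\ref{alg} uses the answers for both a descent step and a soft cut.

\begin{algorithm}[ht]
\caption{Sketched Centroid Descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $m,k,w_1,\dots,w_k$ as above, radius $R>0$, sample size $M$, number of iterations $N$, starting point $y_1\in\Hc$.
\STATE $\sigma\gets R\sqrt{8/N}$, \quad $\eta\gets L\sigma^2/N$, \quad $\pi_1\gets\Nc(0,\sigma^2W^2)$ on $\Bc_k$
\FOR{$n=1,\dots,N$}
\STATE $z_n\gets$ mean of $\pi_n$
\STATE $x_n\gets$ point given by Lemma~\ref{lem:ls} for $(y_n,z_n,\eta)$
\STATE $v_1,\dots,v_M\gets$ fresh independent samples of \eqref{eq:v}
\STATE $s_n\gets\sum_{i\le m}D\risk(x_n;e_i)\,e_i+\frac1M\sum_{l\le M}D\risk(x_n;v_l)\,v_l$
\STATE $q_n\gets\sum_{i\le m}D\risk(x_n;e_i)^2+\frac1M\sum_{l\le M}D\risk(x_n;v_l)^2$
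\STATE \textbf{if} $q_n=0$ \textbf{then return} $\hhat=x_n$
\STATE $G_n\gets q_n/\norm{s_n}$, \quad $\ghat_n\gets\overline W^{-1}s_n$
\STATE $y_{n+1}\gets x_n-(G_n/L)\,s_n/\norm{s_n}$
\STATE $\pi_{n+1}\propto e^{-\psi_n}\pi_n$, \ where $\psi_n(h)=\bigl(1-\ip{\ghat_n,z_n-h}/(\sigma G_n)\bigr)_+$
\ENDFOR
\STATE \textbf{return} $\hhat=y_{N+1}$
\end{algorithmic}
\end{algorithm}

Since $q_n=D\risk(x_n;s_n)$, the number $G_n$ is the slope of $\risk$ along the unit vector $s_n/\norm{s_n}$. Smoothness and Lemma~\ref{lem:ls} therefore give, for every outcome of the sampling,
\begin{equation}\label{eq:descent}
\risk(y_{n+1})+\frac{G_n^2}{2L}\le\risk(x_n)\le\risk(y_n).
\end{equation}
Each cut also removes a constant fraction of the mass, whether or not $\ghat_n$ is accurate.

\begin{lemma}\label{lem:mass}
Let $Z_n=\int\exp(-\sum_{j<n}\psi_j)\,d\pi_1$. Then $e^{-2}\le Z_{n+1}/Z_n\le e^{-1/4}$ and $\norm{W^{-1}z_n}\le6R$.
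\end{lemma}
\begin{proof}
The functions $\psi_j$ are convex, so $\pi_n$ is log-concave. By Gr\"unbaum's inequality for log-concave densities \cite[Section 5]{LV}, every half-space containing the mean has mass at least $1/e$. We have $0\le\psi_n\le1$ on one side of the hyperplane $\ip{\ghat_n,z_n-h}=0$, and $\psi_n\ge1$ on the other. Hence
\[
e^{-2}\le\frac{Z_{n+1}}{Z_n}=\int e^{-\psi_n}d\pi_n\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.
\]
In particular $d\pi_n/d\pi_1\le1/Z_n\le e^{2N}$. Put $a=\sigma^{-2}W^{-2}z_n$ and $X=\ip{a,z_n}=\norm{W^{-1}z_n}^2/\sigma^2$. Jensen's inequality gives
\[
e^X\le\int e^{\ip{a,h}}d\pi_n\le e^{2N}\int e^{\ip{a,h}}d\pi_1=e^{2N+X/2}.
\]
Thus $\norm{W^{-1}z_n}^2\le4N\sigma^2=32R^2$.
\end{proof}

Now fix a comparison point $u\in\Bc_k$ with $\norm{W^{-1}u}\le R$. Let $g_n=P_k\nabla\risk(x_n)$, and measure the quality of the $n$-th sketch by
\[
Y_n=\Bigl(1-\frac{\xi_n}{G_n}\Bigr)^2+\frac{\norm{s_n}^2}{G_n^2},
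\qquad
\xi_n=\frac{\ip{\ghat_n-g_n,z_n-u}}{\sigma}.
\]
We set $Y_n=0$ if the algorithm returns before completing step $n$. Our first bound holds path by path. The idea is that the mass near $u$ must shrink along with the total mass. While the risk is far above $\risk(u)$, this can only happen if the slopes $G_n$ are large, and then \eqref{eq:descent} lowers the risk.

\begin{theorem}\label{thm:path}
If $N\ge16\sum_{i\le m}\log w_i$, then almost surely
\[
\risk(\hhat)-\risk(u)\le\frac{8LR^2}{N^2}\Bigl(1+\frac8N\sum_{n=1}^NY_n^2\Bigr).
\]
\end{theorem}
\begin{proof} See Section~\ref{app:path}. \end{proof}

It remains to control $Y_n$. The sample size this requires depends on the total weight of the sketched coordinates, and not on their number.

\begin{proposition}\label{prop:moment}
If $M\ge\max\{48,\ \sum_{i>m}w_i,\ N\max_{i>m}w_i\}$, then $\E[Y_n^2]\lesssim1$ for all $n$.
\end{proposition}
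\begin{proof} See Section~\ref{app:moment}. \end{proof}

\begin{corollary}\label{cor:oracle}
There is a universal constant $C_\star$ such that, under the above conditions on $N$ and $M$,
\[
\E[\risk(\hhat)]-\risk(u)\le C_\star\frac{LR^2}{N^2}
\]
for every $y_1\in\Hc$ and every $u\in\Bc_k$ with $\norm{W^{-1}u}\le R$.
\end{corollary}
\begin{proof} Take expectations in Theorem~\ref{thm:path} and apply Proposition~\ref{prop:moment}. \end{proof}

We now tune the method to $\Fc$. For $0<\eps\le L\rho^2$ let
\[
k_\eps=\max\{i:\kappa_i\ge1\},\qquad
m_\eps=\max\{i:\kappa_i\ge i\},\qquad
\Psi(\eps)=\sum_{i\le m_\eps}\log\frac{e\kappa_i}{m_\eps}.
\]
Because $\kappa_i$ is nonincreasing,
\begin{equation}\label{eq:facts}
\Phi=\frac{m_\eps(m_\eps+1)}2+\sum_{m_\eps<i\le k_\eps}\kappa_i,
\qquad \kappa_{m_\eps+1}\le2m_\eps,
\qquad m_\eps\le\Psi\le m_\eps\log(e\kappa_1).
\end{equation}
Our main results are the following upper and lower bounds.

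\begin{theorem}\label{thm:upper}
For all $t,L,\rho$ and $0<\eps\le L\rho^2$, Algorithm~\ref{alg} can be tuned so that, on every $\risk\in\Fc(t,L,\rho)$, it achieves $\E[\risk(\hhat)]-\min\risk\le\eps$ and surely makes
\begin{equation}\label{eq:cost}
Q\lesssim\Phi(\eps)+\Psi(\eps)\bigl(m_\eps+\log(e\kappa_1)\bigr)
\end{equation}
queries. In particular:
\begin{enumerate}[label=(\alph*)]
\item if $t_{2i}\ge4^{-\beta}t_i$ for some $\beta>0$ and all $i$, then $Q\lesssim(1+\beta)^2\,\Phi(\eps)$;
\item for arbitrary weights, $Q\lesssim\Phi(\eps)\log^2(e\kappa_1)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{app:upper}. \end{proof}

Let $\Fq\subset\Fc$ consist of the quadratic risks, meaning those with an affine gradient.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for all $t,L,\rho$ and $0<\eps\le L\rho^2$,
\[
Q\le c\,\Phi(\eps)\quad\Longrightarrow\quad\Err(Q;\Fc)\ge\Err(Q;\Fq)\ge c\,\eps .
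\]
This remains true if a query may ask for a value of $\risk$ in place of a directional derivative.
\end{theorem}
\begin{proof} See Section~\ref{app:lower}. \end{proof}

\begin{corollary}\label{cor:rates}
Let $t_i=i^{-2s}$ with $s>0$. As $Q\to\infty$, with constants depending only on $s$,
\[
\Err(Q;\Fc)\asymp L\rho^2\cdot
\begin{cases}
Q^{-2s}, & s<1,\\
Q^{-2}\log^2Q, & s=1,\\
Q^{-(1+s)}, & s>1.
\end{cases}
\]
\end{corollary}
\begin{proof}
Here $\kappa_i=\kappa_1i^{-s}$, $k_\eps=\lfloor\kappa_1^{1/s}\rfloor$ and $m_\eps=\lfloor\kappa_1^{1/(1+s)}\rfloor$. By \eqref{eq:facts}, $\Phi$ has order $\kappa_1^{1/s}$, $\kappa_1\log\kappa_1$ and $\kappa_1^{2/(1+s)}$ in the three cases. Apply Theorem~\ref{thm:upper}(a) with $\beta=s$ and Theorem~\ref{thm:lower}, and solve for $\eps=L\rho^2/\kappa_1^2$.
\end{proof}

\begin{remark}
As Table~\ref{tab:rates} shows, the case $s<1$ can also be assembled from earlier results. The new parts of Corollary~\ref{cor:rates} are the upper bound for every $s>1$ and the lower bound for $s=1$.
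\end{remark}

The tuning in Theorem~\ref{thm:upper} uses $t$, $\rho$ and $\eps$. Since a run never increases the risk, runs with different parameters can be chained, and this removes all three from the input.

\begin{theorem}\label{thm:adaptive}
There is a method that is given only $L$ and the pre-basis, and whose estimate $\hhat_Q$ after $Q$ queries has the following property. For all $t,\rho$, all $\risk\in\Fc(t,L,\rho)$ and all $0<\eps\le L\rho^2$,
\[
\E[\risk(\hhat_Q)]-\min\risk\le\eps
\quad\text{whenever}\quad
Q\ge C\,\Phi(\eps)\Lambda^6,
\]
where $\Lambda=\log\bigl(e\kappa_1\Phi(\eps)\max\{\rho,1/\rho\}\bigr)$ and $C$ is universal. Moreover, $\risk(\hhat_Q)\to\min\risk$ almost surely for every convex risk that has an $L$-Lipschitz gradient and a minimizer.
\end{theorem}
\begin{proof} See Section~\ref{app:adaptive}. \end{proof}

\section{Solving linear PDEs with few directional derivatives}\label{sec:pde}

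\subsection{Formal setup and exact complexity}

Let $\Omega\subset\bbR^d$ be a bounded Lipschitz domain and let $\Hc=\mathbb H^\ell(\Omega)$. For a bounded affine differential operator $\mathcal L:\Hc\to L^2(\Omega)$ and boundary data $f$, the risk considered in \cite{PCCS} is
\begin{equation}\label{eq:pde}
\risk(h)=\tfrac12\norm{\mathcal L[h]}_{L^2(\Omega)}^2+\tfrac12\norm{h-f}_{L^2(\partial\Omega)}^2 .
\end{equation}
This is a convex quadratic with a Lipschitz gradient. For such risks, linear algebra can replace the centroids, and Theorem~\ref{thm:lower} is tight for every sequence of weights. This includes the Poisson-type tails chosen in \cite{PCCS}.

\begin{theorem}\label{thm:quad}
For all $t,L,\rho$ and $0<\eps\le L\rho^2$, we have $\Err(Q;\Fq)\le\eps$ whenever $Q\ge15\,\Phi(\eps)$.
\end{theorem}
\begin{proof} See Section~\ref{app:quad}. \end{proof}

\subsection{Rates from the regularity of the solution}

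In applications one usually knows how well the pre-basis approximates functions of a given regularity. This is enough to obtain a rate.

\begin{corollary}
Suppose that \eqref{eq:pde} has a minimizer with $\dist(\hstar,\Bc_k)=O(k^{-a})$ for some $a>0$. Then, without knowing $a$, the method of Theorem~\ref{thm:adaptive} has expected excess risk $O(Q^{-\gamma})$ for every $\gamma<\min\{2a,1+a\}$.
\end{corollary}
\begin{proof}
For $0<s<a$,
\[
\sum_{i\ge2}i^{2s}\ip{\hstar,e_i}^2\le\sum_{j\ge0}4^{s(j+1)}\dist(\hstar,\Bc_{2^j})^2<\infty .
\]
Apply Theorem~\ref{thm:adaptive} with $t_i=i^{-2s}$ and $s$ close to $a$, using the orders of $\Phi$ found in Corollary~\ref{cor:rates}.
\end{proof}

\section{Conclusion}

Under the hypotheses of \cite[Theorem 4]{PCCS}, the number of directional derivatives needed is governed by $\Phi(\eps)$. The characterization is exact up to constants for quadratic risks, and for all smooth convex risks when $\inf_it_{2i}/t_i>0$. Two questions remain. For non-quadratic risks and other weights, a logarithmic gap separates our bounds. Also, we have counted only queries. Algorithm~\ref{alg} uses exact means of log-concave measures and its constants are large, so a practical method with the same rate for non-quadratic risks is still to be found.

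\appendix
\section{Proofs of the remaining results}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Recall that $\eta=L\sigma^2/N=8LR^2/N^2$, and put $\Delta_n=\risk(x_n)-\risk(u)-\eta$. Since $z_n-u\in\Bc_k$, Lemma~\ref{lem:ls} and convexity give
\begin{equation}\label{eq:margin}
\ip{g_n,z_n-u}=D\risk(x_n;z_n-x_n)+D\risk(x_n;x_n-u)\ge\Delta_n .
\end{equation}
If $g_n\ne0$, then $q_n>0$ almost surely. So an early return at step $n$ almost surely means $g_n=0$. In that case $\Delta_n\le0$ by \eqref{eq:margin}, and the claim holds.

Assume now that all $N$ steps are completed, and put $\Delta_{N+1}=\risk(y_{N+1})-\risk(u)-\eta$. We may suppose $\Delta_{N+1}>0$. By \eqref{eq:descent}, $\Delta_n-\Delta_{n+1}\ge G_n^2/(2L)$. Hence all $\Delta_n$ are positive and
\begin{equation}\label{eq:telescope}
\sum_{n=1}^N\frac{G_n^2}{\Delta_n^2}\le2L\sum_{n=1}^N\frac{\Delta_n-\Delta_{n+1}}{\Delta_n\Delta_{n+1}}\le\frac{2L}{\Delta_{N+1}} .
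\end{equation}

Let $\pi_u$ be the law of $h=u+\sigma\overline W\zeta$, where $\zeta$ is a standard Gaussian vector of $\Bc_k$. Its relative entropy with respect to $\pi_1$ is
\[
\KL(\pi_u\|\pi_1)=\frac{\norm{W^{-1}u}^2}{2\sigma^2}+\sum_{i\le m}\Bigl(\log w_i+\frac1{2w_i^2}-\frac12\Bigr)\le\frac N{16}+\frac N{16}.
\]
For such $h$ we have $\ip{\ghat_n,z_n-h}=\ip{g_n,z_n-u}+\sigma\xi_n-\sigma\ip{s_n,\zeta}$. Use \eqref{eq:margin} and the inequality $(a-b)_+\le a^2/(4b)$, valid for $a\in\bbR$ and $b>0$, to get
\[
\psi_n(h)\le\Bigl(1-\frac{\xi_n}{G_n}+\frac{\ip{s_n,\zeta}}{G_n}-\frac{\Delta_n}{\sigma G_n}\Bigr)_+
\le\frac{\sigma G_n}{4\Delta_n}\Bigl(1-\frac{\xi_n}{G_n}+\frac{\ip{s_n,\zeta}}{G_n}\Bigr)^2 .
\]
Integrating over $\zeta$, with the path of the algorithm held fixed, gives $\int\psi_n\,d\pi_u\le\sigma G_nY_n/(4\Delta_n)$.

Apply Jensen's inequality to $Z_{N+1}=\int e^{-\sum_n\psi_n}\frac{d\pi_1}{d\pi_u}\,d\pi_u$. Together with Lemma~\ref{lem:mass}, this yields
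\[
\frac N4\le-\log Z_{N+1}\le\KL(\pi_u\|\pi_1)+\sum_{n=1}^N\int\psi_n\,d\pi_u\le\frac N8+\frac\sigma4\sum_{n=1}^N\frac{G_n}{\Delta_n}Y_n .
\]
By Cauchy--Schwarz and \eqref{eq:telescope},
\[
\frac{N^2}{4\sigma^2}\le\frac{2L}{\Delta_{N+1}}\sum_{n=1}^NY_n^2 .
\]
This says that $\Delta_{N+1}\le(8\eta/N)\sum_nY_n^2$, which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

Condition on everything that precedes the sampling in step $n$, and drop the index $n$. Subscripts $i$ now denote coordinates. If $g=0$ then $Y=0$, so assume $g\ne0$. Put
\[
\Gamma_0=\sum_{i\le m}g_i^2,\qquad\Gamma_1=\sum_{i>m}w_ig_i^2,\qquad\Gamma=\Gamma_0+\Gamma_1>0 .
\]
For centered jointly Gaussian variables $A,B$, Isserlis' formula gives
\begin{equation}\label{eq:isserlis}
\operatorname{Var}(AB)=\E A^2\,\E B^2+(\E AB)^2\le2\,\E A^2\,\E B^2 .
\end{equation}

\emph{The vector $s$.} We have $\E\ip{g,v}^2=\Gamma_1$ and $\E s=\overline Wg$, so $\E\ghat=g$. Applying \eqref{eq:isserlis} to each coordinate,
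\[
\E\norm s^2\le\norm{\overline Wg}^2+\frac{2\Gamma_1}M\sum_{i>m}w_i\le3\Gamma .
\]

\emph{The error $\xi$.} Let $a=(z-u)/\sigma$. Lemma~\ref{lem:mass} gives $\norm{W^{-1}a}^2\le49R^2/\sigma^2=49N/8$. The variable $\xi$ is the centered average of $M$ independent copies of $\ip{g,v}\ip{W^{-1}a,v}$. By \eqref{eq:isserlis},
\[
\E\xi^2\le\frac{2\Gamma_1}M\sum_{i>m}\frac{a_i^2}{w_i}\le\frac{2\Gamma_1}M\,\max_{i>m}w_i\,\norm{W^{-1}a}^2\le13\,\Gamma .
\]

Both $\xi$ and the coordinates of $s$ are polynomials of degree at most two in Gaussian variables. By hypercontractivity \cite[Chapter 5]{Janson}, every such polynomial $X$ satisfies $\norm X_{L^{12}}\le11\norm X_{L^2}$. Using also the triangle inequality in $L^6$ for $\norm s^2=\sum_is_i^2$, we find that $\xi$ and $\norm s$ have $L^{12}$ norms $\lesssim\sqrt\Gamma$.

\emph{The normalization $q$.} It has the law of $\Gamma_0+\Gamma_1\chi_M^2/M$. By convexity of $x\mapsto x^{-12}$, and because $M\ge48$,
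\[
\E\Bigl(\frac\Gamma q\Bigr)^{12}\le\frac{\Gamma_0}\Gamma+\frac{\Gamma_1}\Gamma\,\E\Bigl(\frac M{\chi_M^2}\Bigr)^{12}
=\frac{\Gamma_0}\Gamma+\frac{\Gamma_1}\Gamma\prod_{j=1}^{12}\frac M{M-2j}\le2^{12}.
\]

Finally, $1/G=\norm s/q$, so
\[
Y\le2+2\,\xi^2\norm s^2q^{-2}+\norm s^4q^{-2}.
\]
Each of the last two terms is a product of six factors that we have bounded in $L^{12}$, and the powers of $\Gamma$ cancel. H\"older's inequality gives $\norm Y_{L^2}\lesssim1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first record two facts that will be used again. For $\risk\in\Fc$ and $j\ge0$, condition \eqref{eq:source} and $\nabla\risk(\hstar)=0$ give
\begin{equation}\label{eq:trunc}
\sum_{i\ge1}\frac{\ip{\hstar,e_i}^2}{\kappa_i^2}\le\frac\eps L,
\qquad
\risk(P_j\hstar)-\risk(\hstar)\le\frac L2\norm{\hstar-P_j\hstar}^2\le\frac{\eps\kappa_{j+1}^2}2 .
\end{equation}
In particular, $P_{k_\eps}\hstar$ has excess risk at most $\eps/2$, and the origin has excess risk at most $L\rho^2/2$.

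Next, suppose that $y_1=0$. By \eqref{eq:descent}, $\sum_nG_n^2\le L^2\rho^2$. Since $\norm{y_{n+1}}\le\max\{\norm{y_n},\norm{z_n}\}+G_n/L$, Cauchy--Schwarz gives
\begin{equation}\label{eq:ybound}
\norm{y_{n+1}}\le\max_{j\le n}\norm{z_j}+\rho\sqrt n .
\end{equation}
This also holds along a chain of runs, each started at the output of the previous one, if the iterations are numbered consecutively.

\emph{Parameters and accuracy.} Let $C_1=\max\{48,\sqrt{32C_\star}\}$. Take $y_1=0$, $m=m_\eps$, $k=k_\eps$ and
\[
w_i=\begin{cases}\kappa_i/m,&i\le m,\\ \kappa_i/(2\Psi),&m<i\le k,\end{cases}
\qquad R=2\Psi\sqrt{\eps/L},\qquad N=\lceil C_1\Psi\rceil .
\]
Then $w_i\ge1$ for $i\le m$, and $w_i\le m/\Psi\le1$ for $i>m$ by \eqref{eq:facts}. Also $\sum_{i\le m}\log w_i\le\Psi\le N/16$. Let $M$ be the least integer allowed by Proposition~\ref{prop:moment}, so that $M\lesssim m+\Phi/\Psi$.

All weights satisfy $w_i\ge\kappa_i/(2\Psi)$. Hence $u=P_k\hstar$ has $\norm{W^{-1}u}\le R$ by \eqref{eq:trunc}. Corollary~\ref{cor:oracle} gives $\E[\risk(\hhat)]-\risk(u)\le4C_\star\eps/C_1^2\le\eps/2$, so the expected excess risk is at most $\eps$.

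\emph{Number of queries.} Lemma~\ref{lem:mass} gives $\norm{z_n}\le6\kappa_1R$. Moreover $\rho\le\kappa_1R$, so \eqref{eq:ybound} yields $L\norm{z_n-y_n}^2/\eta\lesssim\kappa_1^2N^3$. Since $m\le\kappa_1$, we have $N\lesssim m\log(e\kappa_1)\le\kappa_1^2$. Each line search therefore makes $\lesssim\log(e\kappa_1)$ queries. The total is $\lesssim N(m+M+\log(e\kappa_1))$, which proves \eqref{eq:cost}.

Part (b) follows from $\Psi\le m\log(e\kappa_1)$ and $m^2\le2\Phi$. For part (a), iterating the hypothesis gives $\kappa_i\le(2j/i)^\beta\kappa_j$ for $i\le j$. With $j=m+1$ we get $\kappa_i\le2m(4m/i)^\beta$ for $i\le m$. Since $m!\ge(m/e)^m$,
\[
\Psi\le m\log(2e)+\beta m\log(4e)\lesssim(1+\beta)m .
\]
Finally, $\log(e\kappa_1)\le\Psi+\log m$, so the second term of \eqref{eq:cost} is $\lesssim(1+\beta)^2m^2\lesssim(1+\beta)^2\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

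Every query of a quadratic is a linear measurement of its coefficients. The first lemma quantifies the uncertainty that such measurements leave.

\begin{lemma}\label{lem:posterior}
Let $V$ be a convex $C^1$ function with compact sublevel sets, defined on an open convex subset of $\bbR^n$, and let $\theta$ have density proportional to $e^{-V}$. Suppose that a procedure with an independent seed makes at most $q<n$ adaptive linear measurements of $\theta$. There is a transcript $\Tc$, which determines the seed and all the answers, such that a conditionally independent copy $\theta'$ of $\theta$ given $\Tc$ satisfies
\[
\E\bigl[\ip{\nabla V(\theta),\theta-\theta'}\bigm|\Tc,\theta'\bigr]=n-q .
\]
\end{lemma}
\begin{proof}
Orthonormalize the measurement vectors as they arrive. Replace a redundant or missing measurement by one in a new orthogonal direction, chosen by a fixed measurable rule. This loses no information. Let $\Tc$ consist of the seed and the $q$ resulting answers.

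Given the seed and the first $j$ answers, $\theta$ has density proportional to $e^{-V}$ on the affine subspace of dimension $n-j$ that they define. This follows by induction: the next measurement vector is fixed by the conditioning, and Fubini's theorem applies along it.

Put $p=n-q$, and use polar coordinates centered at $\theta'$ in the final subspace. For a unit direction $a$, let $\phi(\tau)=V(\theta'+\tau a)$ on its interval of definition $[0,\tau_a)$. Then $\phi\to\infty$ as $\tau\to\tau_a$, and by convexity the growth is at least linear if $\tau_a=\infty$. Integration by parts thus has no boundary terms:
\[
\int_0^{\tau_a}\tau\phi'(\tau)\,e^{-\phi(\tau)}\tau^{p-1}d\tau=p\int_0^{\tau_a}e^{-\phi(\tau)}\tau^{p-1}d\tau .
\]
Here $\tau\phi'(\tau)=\ip{\nabla V(\theta),\theta-\theta'}\ge\min V-V(\theta')$, so Tonelli's theorem allows us to integrate over $a$.
\end{proof}

Our prior is built from blocks in which $r$ right-hand sides share one Hessian. For integers $d\ge1$ and $r\ge16$, put $\nu=d+r+2$ and $\omega=d\nu/r$. Let $\mu_{d,r}$ be the law of $(H,b_1,\dots,b_r)$, with $H$ a positive definite $d\times d$ matrix and $b_l\in\bbR^d$, whose density is proportional to $e^{-V}$ for
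\[
2V=\tr H-\log\det H+\sum_{l=1}^rb_l^\top H^{-1}b_l .
\]
This $V$ is smooth and convex, since $b^\top H^{-1}b=\sup_x(2b^\top x-x^\top Hx)$. Its sublevel sets are compact. Put $x_l=H^{-1}b_l$. Then $2\nabla_HV=I-H^{-1}-\sum_lx_lx_l^\top$ and $\nabla_{b_l}V=x_l$. For any two points $\theta,\theta'$ it follows that
\begin{equation}\label{eq:gradV}
2\ip{\nabla V(\theta),\theta-\theta'}=\sum_l|x_l-x_l'|_{H'}^2+\tr(H^{-1}H')-d+F(\theta)-F(\theta'),
\end{equation}
where $F(\theta)=\tr H+\sum_l|x_l|_H^2$.

\begin{lemma}\label{lem:block}
Under $\mu_{d,r}$, the function $F$ is integrable and, for every $\delta>0$,
\[
\E\norm{x_l}^2\le\frac dr,\qquad
\Prob[\norm H>9\nu]\le e^{-\nu/2},\qquad
\Prob\Bigl[\norm{H^{-1}}>\frac{9\nu}{\delta^2r^2}\Bigr]\le\delta .
\]
There is a universal $C_2\ge1$ such that, under any coupling of two copies of $\mu_{d,r}$,
\[
\E|x_l-x_l'|_{H'}^4\le C_2\,\omega^2,\qquad\E\tr(H^{-1}H')\le C_2\,\omega .
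\]
\end{lemma}
\begin{proof}
Given $H$, the $b_l$ are independent $\Nc(0,H)$, so $x_l\sim\Nc(0,H^{-1})$. Integrating them out, $H$ has density proportional to $(\det H)^{(r+1)/2}e^{-\tr H/2}$. This is the Wishart law of $\Xi\Xi^\top$, where $\Xi$ is a standard Gaussian $d\times\nu$ matrix. In particular $F$ is integrable.

By \cite[Theorem II.13]{DS}, $\Prob[\norm\Xi>2\sqrt\nu+\tau]\le e^{-\tau^2/2}$ for $\tau\ge0$. This gives the stated bound on $\norm H$, and also $\E\norm H^4\lesssim\nu^4$. By \cite[Proposition 10.2]{HMT}, $\E\norm{H^{-1}}^{1/2}\le e\sqrt\nu/(\nu-d)\le3\sqrt\nu/r$ for $d\ge2$. For $d=1$ the same final bound follows from $\E H^{-1}=1/(r+1)$. Markov's inequality gives the stated bound on $\norm{H^{-1}}$.

The marginal density of $x_l$ is proportional to
\[
\int(\det H)^{(r+2)/2}e^{-\tr(H(I+xx^\top))/2}\,dH\ \propto\ (1+\norm x^2)^{-(d+r+3)/2}.
\]
So $\norm{x_l}^2$ is distributed as a ratio $\chi_d^2/\chi_{r+3}^2$ of independent variables. Hence $\E\norm{x_l}^2=d/(r+1)$ and $\E\norm{x_l}^8\lesssim(d/r)^4$. Since $\tr H^{-1}=\E[\norm{x_l}^2\mid H]$, we also have $\E(\tr H^{-1})^2\lesssim(d/r)^2$. The last two claims follow by Cauchy--Schwarz from $|x_l-x_l'|_{H'}^2\le\norm{H'}\norm{x_l-x_l'}^2$ and $\tr(H^{-1}H')\le\norm{H'}\tr H^{-1}$.
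\end{proof}

We now prove the theorem. Fix the universal constants
\[
\delta=\frac1{384\,C_2},\qquad r_*=\bigl\lceil\max\{16,\ 4C_2,\ 2\log(1/\delta)\}\bigr\rceil .
\]

\emph{Step 1: dyadic blocks.} Let $j$ range over $0,\dots,\lfloor\log_2k_\eps\rfloor$, so that $\kappa_{2^j}\ge1$. Let $I_j$ be the set of integers in $(2^{j-1},2^j]$, and let $h_{[j]}$ be the vector of coordinates of $h$ indexed by $I_j$. Put
\[
d_j=|I_j|,\qquad r_j=r_*\lceil d_j/\kappa_{2^j}\rceil,\qquad\nu_j=d_j+r_j+2,\qquad\omega_j=\frac{d_j\nu_j}{r_j},\qquad S=\sum_j\omega_j .
\]
Then
\begin{equation}\label{eq:nur}
\frac{\nu_j}{r_j}\le1+\frac{3d_j}{r_j}\le2\kappa_{2^j},
\qquad
\omega_j\ge\frac{d_j^2}{r_j}\ge\frac{d_j\min\{d_j,\kappa_{2^j}\}}{2r_*}.
\end{equation}
Grouping the terms of $\Phi$ with $2^j\le i<2^{j+1}$, and using $2^j\le2d_j$, we get
\[
\Phi\le\sum_j2^j\min\{2^{j+1},\kappa_{2^j}\}\le16r_*S .
\]
It is therefore enough to show that every method with budget $Q\le S/4$ has worst-case error $\gtrsim\eps$ on $\Fq$.

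\emph{Step 2: random risks.} Let $T$ be a common multiple of the $r_j$. For each $j$ draw $T/r_j$ samples of $\mu_{d_j,r_j}$, all independently, and let $\theta$ be the whole collection. Its potential is the sum of the potentials of the samples, and its dimension is
\[
n=\sum_j\frac T{r_j}\Bigl(\frac{d_j(d_j+1)}2+d_jr_j\Bigr)\ge\frac{TS}2 .
\]
For each $j$ there are $T$ right-hand sides in total. Call them $b_{j1},\dots,b_{jT}$, let $H_{jl}$ be the matrix of the sample containing $b_{jl}$, and put $x_{jl}=H_{jl}^{-1}b_{jl}$. For $1\le l\le T$ define
\[
\risk_l(h)=\sum_j\frac L{9\nu_j}\Bigl(\frac12|h_{[j]}|_{H_{jl}}^2-\alpha_j\,b_{jl}^\top h_{[j]}\Bigr),
\qquad
\alpha_j=\sqrt{\frac{\delta\rho^2t_{2^j}\nu_j}S}.
\]
This risk is minimized by the point $\hstar_l$ whose blocks are $\alpha_jx_{jl}$ and whose other coordinates vanish. By Lemma~\ref{lem:block},
\[
\E\norm{\hstar_l}_t^2\le\sum_j\frac{\alpha_j^2d_j}{t_{2^j}r_j}=\delta\rho^2 .
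\]
Let $E_l$ be the event that $\norm{\hstar_l}_t\le\rho$ and $\norm{H_{jl}}\le9\nu_j$ for all $j$. On $E_l$ we have $\risk_l\in\Fq$. Since $\nu_j\ge r_*+j+2$,
\[
\Prob[E_l^c]\le\delta+\sum_je^{-\nu_j/2}\le\delta+e^{-r_*/2}\le2\delta .
\]

\emph{Step 3: the minimizers remain uncertain.} Run the method on each of $\risk_1,\dots,\risk_T$, with seeds independent of $\theta$, and call the outputs $\hhat_l$. Values and directional derivatives of $\risk_l$ are linear in $\theta$. So Lemma~\ref{lem:posterior} applies with $q=TQ<n$. The outputs are functions of $\Tc$, and the pairs $(\Tc,\theta)$ and $(\Tc,\theta')$ have the same law. Primes will denote quantities computed from $\theta'$.

Sum \eqref{eq:gradV} over all samples and take expectations. Every term is integrable by Lemma~\ref{lem:block}, and the terms in $F$ cancel. We obtain
\[
\sum_{j,l}\E|x_{jl}-x_{jl}'|_{H_{jl}'}^2\ \ge\ 2(n-TQ)-\sum_j\frac T{r_j}C_2\,\omega_j\ \ge\ \frac{TS}2-\frac{TS}4=\frac{TS}4 .
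\]
Choose a random index $(j,l)$ with probability $\omega_j/(TS)$, independently of everything else, and let $U=|x_{jl}-x_{jl}'|_{H_{jl}'}^2/\omega_j$. Then $\E U\ge1/4$ and $\E U^2\le C_2$.

Let $A$ be the event that $E_l$ holds and $\norm{H_{jl}^{-1}}\le9\nu_j/(\delta r_j)^2$, and let $A'$ be the same event for $\theta'$. Each fails with probability at most $3\delta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:U}
\E[U\ind_{A\cap A'}]\ge\frac14-\sqrt{6\delta C_2}=\frac18 .
\end{equation}

\emph{Step 4: from uncertainty to excess risk.} Put $\widehat x_{jl}=(\hhat_l)_{[j]}/\alpha_j$ and
\[
X_{jl}=\frac{\nu_j^2}{r_j^2\,\omega_j}\,|\widehat x_{jl}-x_{jl}|_{H_{jl}}^2 .
\]
Define $X_{jl}'$ from $\theta'$ and the same $\widehat x_{jl}$. On $A\cap A'$,
\[
U\le\frac{18\nu_j}{\omega_j}\bigl(\norm{\widehat x_{jl}-x_{jl}}^2+\norm{\widehat x_{jl}-x_{jl}'}^2\bigr)\le\frac{162}{\delta^2}\,(X_{jl}+X_{jl}').
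\]
The variables $X_{jl}\ind_A$ and $X_{jl}'\ind_{A'}$ have the same law, so \eqref{eq:U} gives $\E[X_{jl}\ind_A]\ge\delta^2/2592$ for the random index. On the other hand, for each fixed $l$, \eqref{eq:nur} gives
\[
\risk_l(\hhat_l)-\min\risk_l=\frac{\delta\eps}{18S}\sum_j\kappa_{2^j}^2\,|\widehat x_{jl}-x_{jl}|_{H_{jl}}^2\ge\frac{\delta\eps}{72}\sum_j\frac{\omega_j}SX_{jl}.
\]
The worst-case expected error of the method on $\Fq$ is therefore at least
\[
\frac1T\sum_{l=1}^T\E\bigl[(\risk_l(\hhat_l)-\min\risk_l)\ind_{E_l}\bigr]\ge\frac{\delta\eps}{72}\cdot\frac{\delta^2}{2592}.
\]
This is a universal multiple of $\eps$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\emph{The method.} Start at the origin and proceed in stages $b=1,2,\dots$. In stage $b$, for each integer $j$ with $|j|<2^b$, put $p=\lceil2^b/(1+|j|)\rceil$ and run Algorithm~\ref{alg} from the latest output with
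\[
m=p,\quad k=p^2,\quad
w_i=\begin{cases}e^{p/i},&i\le p,\\ p/i,&p<i\le p^2,\end{cases}
\quad R=2^jp,\quad N=M=\lceil C_1p\log(ep)\rceil .
\]
Here $C_1$ is the constant of Section~\ref{app:upper}. Both $\sum_{i\le p}\log w_i$ and $\sum_{i>p}w_i$ are at most $p\log(ep)$, so Corollary~\ref{cor:oracle} applies to each run, conditionally on its starting point. Let $\hhat_Q$ be the last output obtained within $Q$ queries, or the origin if there is none. By \eqref{eq:descent}, $\risk(\hhat_Q)$ is nonincreasing in $Q$.

\emph{One run succeeds.} Fix $t,\rho,\eps$ and let $p_0=\max\{\Psi,\sqrt\Phi\}$. If $p\ge p_0$, then $m_\eps\le p$ and $k_\eps\le\Phi\le p^2$. We claim that also $\kappa_i\le2pw_i$ for all $i\le k_\eps$.
\begin{itemize}
\item If $i\le m_\eps$, then $i\log(e\kappa_i/m_\eps)\le\Psi\le p$, so $\kappa_i\le pe^{p/i}$.
\item If $m_\eps<i\le p$, then $\kappa_i<i\le p$.
\item If $i>p$, then $\kappa_i<i$, so $p^2\ge\Phi\ge\sum_{l\le i}\min\{l,\kappa_i\}\ge\sum_{l\le i}l\kappa_i/i\ge i\kappa_i/2$.
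\end{itemize}
By \eqref{eq:trunc}, the point $u=P_{k_\eps}\hstar$ then satisfies $\norm{W^{-1}u}\le2p\sqrt{\eps/L}$.

Choose $j$ with $2\sqrt{\eps/L}\le2^j<4\sqrt{\eps/L}$, and let $b\ge1$ be least with $B:=2^b\ge p_0(1+|j|)$. The run indexed by $(b,j)$ takes place, and it has $p\ge p_0$ and $\norm{W^{-1}u}\le R$. Its expected excess risk is at most $\eps/2+16C_\star\eps/C_1^2\le\eps$. Since $\sqrt{\eps/L}=\rho/\kappa_1$, we have $1+|j|\lesssim\Lambda$. By \eqref{eq:facts}, $p_0\lesssim\sqrt\Phi\,\Lambda$. Hence $B\lesssim\sqrt\Phi\,\Lambda^2$ and $b\lesssim\Lambda$.

\emph{Number of queries.} Summing over all runs of stages $1,\dots,b$ gives $\sum p\lesssim bB$ and $\sum p^2\lesssim B^2$. These runs thus perform $\lesssim b^2B$ iterations and make $\lesssim b^2B^2$ queries outside the line searches. In each of them $\norm{z_n}\le6Re^p\le e^{O(B)}$ and $L/\eta\le e^{O(B)}$. By \eqref{eq:ybound} and Lemma~\ref{lem:ls}, each line search makes $\lesssim B+\Lambda$ queries. So stage $b$ surely ends after $\lesssim b^2B(B+\Lambda)\lesssim\Phi\Lambda^6$ queries, and the first claim follows by monotonicity.

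For the second claim, every $\hstar\in\Hc$ has $\norm{\hstar}_t<\infty$ for some weights $t$ \cite[Proposition 2]{PCCS}. The expected excess risk therefore tends to zero. The excess risk is nonnegative and nonincreasing, so it tends to zero almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

Write $\risk(h)=\risk(\hstar)+\frac12|h-\hstar|_A^2$ with $0\preceq A\preceq LI$, and let $m=m_\eps$, $k=k_\eps$.

\emph{The leading block.} Query $D\risk(0;e_i)$ and $D\risk(e_j;e_i)$ for $i,j\le m$. These $m(m+1)\le2\Phi$ answers determine $\risk$ on $\Bc_m$ up to a constant. Compute a minimizer $h_0$ of $\risk$ on $\Bc_m$, and an $A$-orthogonal basis $\phi_1,\dots,\phi_m$ of $\Bc_m$ with $|\phi_i|_A^2\in\{0,L\}$. Set $\phi_i=e_i$ for $m<i\le k$, and define $f(x)=\risk(h_0+\sum_ix_i\phi_i)$ on $\bbR^k$. Then $f$ is convex, $\partial_i^2f\le L$, and each partial derivative costs one query.

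Write $P_k\hstar-h_0=\sum_iu_i\phi_i$, and reset $u_i$ to zero for those $i\le m$ with $|\phi_i|_A=0$. Such vectors satisfy $A\phi_i=0$, so we still have $f(u)=\risk(P_k\hstar)$. By optimality of $h_0$, \eqref{eq:trunc} and \eqref{eq:facts},
\[
\frac L2\sum_{i\le m}u_i^2=\frac12|P_m\hstar-h_0|_A^2=\risk(P_m\hstar)-\risk(h_0)\le2m^2\eps .
\]
Let $\lambda_i=2m$ for $i\le m$ and $\lambda_i=\kappa_i$ for $m<i\le k$. Then $\sum_iu_i^2/\lambda_i^2\le2\eps/L$ and $\sum_i\lambda_i\le4\Phi$. With $p_i=\lambda_i/\sum_j\lambda_j$ and $\norm x_*^2=\sum_ix_i^2/p_i^2$, this gives $\norm u_*^2\le32\Phi^2\eps/L$.

\emph{Accelerated coordinate descent.} We apply the method of \cite{AQRY,NSt} to $f$. We include its short analysis because $u$ need not minimize $f$. Let $\mathbf e_i$ be the standard basis of $\bbR^k$, and put $a_n=n/(2L)$ and $S_n=\sum_{j\le n}a_j\ge La_n^2$. Start from $y^0=z^0=0$. At step $n$ draw $i$ with probability $p_i$ and set
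\[
x^n=\frac{S_{n-1}y^{n-1}+a_nz^{n-1}}{S_n},\qquad
y^n=x^n-\frac{g_i}L\mathbf e_i,\qquad
z^n=z^{n-1}-a_np_ig_i\mathbf e_i,
\]
where $g=\nabla f(x^n)$. Only $g_i$ is queried. Writing $\E_n$ for the expectation over this draw,
\begin{align*}
\tfrac12\E_n\norm{z^n-u}_*^2&=\tfrac12\norm{z^{n-1}-u}_*^2-a_n\ip{g,z^{n-1}-u}+\tfrac{a_n^2}2\textstyle\sum_ip_ig_i^2,\\
S_n\E_nf(y^n)&\le S_nf(x^n)-\tfrac{S_n}{2L}\textstyle\sum_ip_ig_i^2,\\
S_nf(x^n)&\le S_{n-1}f(y^{n-1})+a_nf(u)+a_n\ip{g,z^{n-1}-u}.
\end{align*}
The second line uses $\partial_i^2f\le L$, and the third uses convexity. Adding the three shows that $S_n(f(y^n)-f(u))+\frac12\norm{z^n-u}_*^2$ does not increase in expectation. Hence
\[
\E f(y^n)-f(u)\le\frac{2L\norm u_*^2}{n^2}\le\frac{64\Phi^2\eps}{n^2}\le\frac\eps2
\qquad\text{for } n=\lceil12\Phi\rceil\le13\Phi .
\]
By \eqref{eq:trunc}, the point $h_0+\sum_iy_i^n\phi_i$ has expected excess risk at most $\eps$, and at most $15\Phi$ queries have been made. \qed

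\end{document}
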